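# Tests versus Samples in Group-Testing Feature Selection: A Staircase for Smooth Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

GT-GBM (Han et al., 2020) speeds up feature selection in boosted trees by testing sums of features. It uses somewhat more than $s$ tests to find $s$ relevant features among $d$. We ask how far the number of tests can be reduced, and at what cost in samples.

In a sparse additive model with independent bounded features, bounded components and sub-Gaussian noise of scale $O(\sqrt s)$, we show that $O(s^{1/m}\log d)$ sums and $d^m$ samples suffice for any fixed $m$. This requires one cumulant of order $m+1$ of each component to be bounded away from zero. With unlimited data, $\lceil\log_2(d+1)\rceil$ sums suffice for every $s$.

Our main result is a lower bound against all adaptive procedures, even those that use real weights and see each pooled column in full. It holds for suitably smooth feature densities, components near any given smooth non-algebraic shape, and noise variance of order $s$. When $s=d^\alpha$, the number of tests is $T=d^\beta$, and $\alpha/\beta$ is not an integer, the two bounds match up to logarithmic factors. For a generic shape the sample complexity is $s(d/T)^m$, where $m$ is the least integer with $T^m>s$.

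## 1 Introduction

Forward feature selection for boosted trees (Xu et al., 2014) examines all $d$ features at each split. Han et al. (2020) proposed GT-GBM, which adds the features in a group to form a *pseudo-feature* and runs a binary search over such sums. At constant confidence it tests $O(s\log s\,\log(d/s))$ of them. For monotone additive models, they proved that it finds the best split feature from about $(d/s)^2$ samples, up to a constant that depends on the components.

The factor $s$ in the number of tests comes from giving each relevant feature a group of its own. It looks unavoidable, since classical group testing needs order $s\log(d/s)$ tests. However, a pooled test returns a whole column of data. The joint law of the label and $T$ pseudo-features has about $T^m$ cumulants of order $m+1$, and each gives a linear equation in the components. Far fewer than $s$ tests can therefore suffice when there are enough samples to estimate these cumulants.

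We turn this observation into an algorithm, and then prove that no other use of linear pools does substantially better. Table 1 shows the outcome for a generic component shape. The sample complexity jumps by a factor $d/T$ each time $T$ falls below one of $s,s^{1/2},s^{1/3},\dots$

**Table 1:** Samples needed with $T$ tests, up to logarithmic factors, under the assumptions of Corollary 4.2 and for a generic shape. Here $\ll$ denotes a gap of a power of $d$.

| Number of tests | Samples necessary and sufficient |
|---|---|
| $s\ll T\ll d$ | $s\,(d/T)$ |
| $s^{1/2}\ll T\ll s$ | $s\,(d/T)^2$ |
| $s^{1/m}\ll T\ll s^{1/(m-1)}$ | $s\,(d/T)^m$ |

On these models, the number of tests in GT-GBM has the optimal exponent as long as $n\le d^2/s$. At $n=d^2$ it can be reduced to about $\sqrt s$. We also find the exact exponent for non-algebraic shapes at which some cumulants vanish, whether or not they are monotone.

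**Prior Work :** Decision stumps that read every column were analyzed by Klusowski and Tian (2021) and Banihashem et al. (2023). Aldridge et al. (2019) survey classical group testing.

The idea that higher moments can resolve more sources than there are measurements is well established. It appears in array processing (Chevalier et al., 2005), and second moments recover supports of size about $T^2$ from $T$ measurements per sample (Pal and Vaidyanathan, 2015; Khanna and Murthy, 2022). Anderson et al. (2014) use the idea to learn large Gaussian mixtures, and prove exponential lower bounds for underdetermined independent component analysis in low dimension. Chen et al. (2020) use cumulants to test the sparsity of a linear model.

The closest tight trade-off that we know is due to Ramesh et al. (2019). They observe jointly $s$-sparse random vectors through a fresh random matrix for each sample. For $(\log s)^2\le T<s/2$ they obtain sample complexity $\Theta((s/T)^2\log d)$. Our estimator is a higher-order relative of theirs. Their lower bound concerns a given random design and has a single exponent. Ours concerns dense features and pools shared by all samples, covers every adaptive design, and is tight at every order.

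Section 2 defines the model. Section 3 gives the algorithm, and Section 4 gives the lower bound and the resulting trade-off. Section 5 concludes. The appendices contain complete proofs.

## 2 Problem Setup and Pooled Tests

Let $X_1,\dots,X_d$ be independent variables in $[0,1]$, and let

$$Y=\mu+\sum_{i\in S}f_i(X_i)+\epsilon,\qquad |S|=s. \tag{1}$$

For $i\in S$ we assume that $|f_i|\le2$ and that $f_i(X_i)$ is not almost surely constant. We put $f_i=0$ for $i\notin S$. The noise is bounded, centered and independent of $X$, with $\mathbb Ee^{\lambda\epsilon}\le e^{\lambda^2s}$ for all $\lambda$. It may thus be of the same order as the signal. The set $S$, the components, $\mu$ and the noise law are unknown. The data are $n$ independent rows $(X^{(j)},Y^{(j)})$.

A *pooled procedure with $T$ tests* sees all the labels. At step $t\le T$ it chooses $w_t\in\mathbb R^d$ and receives the column $(w_t\cdot X^{(j)})_{j\le n}$. The choice may be any measurable function of the earlier observations and of a random seed. A *subset sum* is a test with $w_t\in\{0,1\}^d$. The search that GT-GBM runs at the root of its first tree is a pooled procedure that uses only subset sums.

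**Cumulants of a Component :** For a feature $X$ and integers $a\ge1$, $b\ge0$, define

$$\theta_{a,b}(f)=\partial_\lambda^a\partial_\zeta^b\log\mathbb E\,e^{\lambda f(X)+\zeta X}\Big|_{\lambda=\zeta=0}.$$

For example, $\theta_{1,1}(f)=\operatorname{Cov}(f(X),X)$ and $\theta_{1,2}(f)=\operatorname{Cov}(f(X),(X-\mathbb EX)^2)$. Each $\theta_{a,b}$ is continuous in the supremum norm, and $\theta_{a,b}(uf)=u^a\theta_{a,b}(f)$.

**Lemma 2.1.** *If $f$ is bounded and $f(X)$ is not almost surely constant, then $\theta_{1,b}(f)\ne0$ for infinitely many $b$.*

*Proof.* The function $\zeta\mapsto\mathbb E[f(X)e^{\zeta X}]/\mathbb Ee^{\zeta X}$ is bounded and analytic on $\mathbb R$, with Taylor coefficients $\theta_{1,b}(f)/b!$. If only finitely many are nonzero, it is a bounded polynomial, hence a constant $c$. Then $\mathbb E[(f(X)-c)e^{\zeta X}]=0$ for all $\zeta$, which forces $f(X)=c$ almost surely. ∎

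## 3 Selecting $s$ Features with Fewer than $s$ Tests

### 3.1 Back-Projection and Cumulants

From random sums we form $b$ rough reconstructions of each feature. Each contains that feature with coefficient one, and every other feature with a coefficient of order $T^{-1/2}$. In a joint cumulant the $b$ coefficients multiply. The total interference from the other relevant features is therefore of order $\sqrt{s/T^b}$.

**Algorithm 1: Cumulant group testing**

*Input:* orders $a,b\ge1$, number of tests $T$, confidence parameter $\delta$.

1. Set $T_0=\lfloor(T-1)/b\rfloor$. Draw independent uniform signs $\sigma_{q,t,l}$ for $q\le b$, $t\le T_0$, $l\le d$.
2. Test the sum of all features and the sum over each set $\{l:\sigma_{q,t,l}=1\}$. These determine $Z_{q,t}=\sum_l\sigma_{q,t,l}X_l$.
3. For each feature $i$, form $U_{i,q}=T_0^{-1}\sum_t\sigma_{q,t,i}Z_{q,t}$.
4. Divide the rows into blocks of size $a+b$. Let $\omega$ be a primitive $(a+b)$-th root of unity. Within a block, write $\widetilde V=\sum_j\omega^jV^{(j)}$ and compute
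$$\frac1{a+b}\operatorname{Re}\Big(\widetilde Y^{\,a}\prod_{q\le b}\widetilde U_{i,q}\Big).$$
5. Divide the blocks into $\Theta(\log(d/\delta))$ equal groups. Output $\hat\theta_i$, the median of the group means.

Step 4 uses the formula of Good (1975) for cumulants.

### 3.2 Theoretical Guarantees

**Theorem 3.1.** *Fix $a,b\ge1$ and $\gamma>0$. There is $C=C(a,b,\gamma)$ such that the following holds in model (1) for every $\delta\in(0,1/2]$. If*

$$Cs^{1/b}\log(d/\delta)\le T\le d\qquad\text{and}\qquad n\ge Cs^a(d/T)^b\log(d/\delta),$$

*then Algorithm 1 uses at most $T$ non-adaptive subset sums, and $\max_i|\hat\theta_i-\theta_{a,b}(f_i)|\le\gamma$ with probability at least $1-\delta$.*

Irrelevant features have $\theta_{a,b}(f_i)=0$. Thresholding thus recovers $S$ whenever $|\theta_{a,b}(f_i)|>2\gamma$ for all $i\in S$. With unlimited data, no cumulant condition is needed.

**Proposition 3.2.** *There are $\lceil\log_2(d+1)\rceil$ fixed subset sums whose joint law with $Y$ determines $S$ in every model (1), for every $s$. For $1\le s<d$, no family of fewer than $\log_2d$ fixed subset sums does so.*

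Both proofs are in Appendix A.

## 4 A Matching Lower Bound for Adaptive Procedures

### 4.1 The Lower Bound

Call a density $p$ *regular* if it is $C^\infty$ on $\mathbb R$, unimodal and positive exactly on $(0,1)$, and if $\psi=\log p$ satisfies

$$\big(\mathbb E|\psi^{(m)}(X)|^q\big)^{1/q}\le C_m\,q^{C_m}\qquad(X\sim p,\ m,q\ge1). \tag{2}$$

An example is $p(x)\propto\exp(-1/(x(1-x)))$, because $1/(X(1-X))$ then has an exponential tail.

Call $f_0\in C^\infty[0,1]$ *non-algebraic* if no nonzero polynomial $P$ satisfies $P(x,f_0(x))=0$ throughout $[0,1]$. Nonzero multiples of $2^x$ and $\log(1+x)$ are examples.

Fix a regular $p$, a non-algebraic $f_0$ and $r>0$ with $\|f_0\|_\infty+r\le1$. Let $\mathcal M$ be the class of models (1) in which every feature has density $p$ and every relevant component is smooth with $\|f_i-f_0\|_{C^1}\le r$. Let $\mathcal M'$ consist of the models obtained from $\mathcal M$ by doubling one relevant component. If $f_0'>r$ everywhere, both classes consist of monotone additive models of the kind studied by Han et al.

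Fix $\alpha,\beta\in(0,1)$ with $\alpha/\beta\notin\mathbb Z$. Set $s=\lceil d^\alpha\rceil$, $T=\lceil d^\beta\rceil$, $k=\lfloor\alpha/\beta\rfloor$ and

$$\nu=\min\{a\alpha+b(1-\beta):\ a\ge1,\ b>k,\ \theta_{a,b}(f_0)\ne0\}. \tag{3}$$

The minimum exists by Lemma 2.1.

**Theorem 4.1.** *There is $C=C(p,f_0,r,\alpha,\beta)$ such that the following holds as $d\to\infty$. Suppose that $n\le d^\nu/(\log d)^C$. Consider any pooled procedure with $T$ tests that outputs a set $\hat S$ of $o(d)$ features.*

1. *On some model in $\mathcal M$, $\mathbb E|\hat S\cap S|=o(s)$.*
2. *On some model in $\mathcal M'$, the doubled feature lies in $\hat S$ with probability $o(1)$.*

**Proof Sketch.** We draw $S$ at random and randomize the cumulants with $b\le k$ of each component. We then scale one component $f_i$ by $u\in[0,2]$ and show that the observations hardly depend on $u$.

Make the tests orthonormal, and let $v_l\in\mathbb R^T$ list the weights given to feature $l$. To first order, a change in $\theta_{a,b}(f_l)$ acts on the likelihood through the tensor $v_l^{\otimes b}$.

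- For $b>k$, the effect is too weak to see. A typical irrelevant feature has $|v_i|^2\approx T/d$, so the squared effect is at most about $ns^{-a}(T/d)^b$.
- For $b\le k$, the effect can be attributed to other features. There are $s\gg T^b$ relevant tensors, so a typical one is a combination of the others with small coefficients. A small shift in their random cumulants imitates feature $i$.

The difficulty is that the tests, and hence this shift, depend on the same data that they are applied to. We handle this by integrating by parts along the most recently chosen direction, once in the features and once in the prior. Appendix B gives the full proof.

### 4.2 The Resulting Trade-off

**Corollary 4.2.** *In the setting of Theorem 4.1, let $r$ be sufficiently small. With $T$ tests, the sample complexity of recovering $S$ on $\mathcal M$ with probability $2/3$ is $d^\nu$, up to powers of $\log d$. The same holds for finding the best population split feature on $\mathcal M'$. Non-adaptive subset sums attain both rates.*

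*Proof.* By independence, the square root of the best population split gain of feature $l$ is

$$\sup_{0<x<1}\frac{|\operatorname{Cov}(f_l(X),\mathbb 1\{X<x\})|}{\sqrt{\mathbb P(X<x)\,\mathbb P(X\ge x)}}.$$

This is a seminorm of $f_l$ that is at most $\|f_l\|_\infty$ and is positive at $f_0$. For small $r$, the doubled feature is therefore the unique best one. Theorem 4.1 gives both lower bounds.

Let $(a,b)$ attain (3), and put $\theta=|\theta_{a,b}(f_0)|$. Choose $r$ so that every allowed component has $\theta_{a,b}$ within $\theta/10$ of $\theta_{a,b}(f_0)$. Since $b\beta>\alpha$, Theorem 3.1 applies with $\gamma=\theta/10$ and $n=O(d^\nu\log d)$. Then $S=\{i:|\hat\theta_i|>\theta/2\}$, and on $\mathcal M'$ the doubled feature maximizes $|\hat\theta_i|$. ∎

Call $f_0$ *generic* if $\theta_{1,b}(f_0)\ne0$ for all $b\ge1$. Then $\nu=\alpha+(k+1)(1-\beta)$, which gives Table 1.

The increasing shape $\frac12e^{\lambda(x-1)}$ is generic for all but countably many $\lambda>0$. Indeed, $\theta_{1,b}(f)=\mathbb E[f(X)A_b(X)]$ for a monic polynomial $A_b$ of degree $b$, and $\mathbb E[e^{\lambda X}A_b(X)]$ is a nonzero entire function of $\lambda$.

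**Corollary 4.3.** *Fix $m\ge1$ with $\theta_{1,m}(f_0)\neq0$, let $r$ be sufficiently small, and suppose that*

$$d^m\le n\le d^{m+1}/s^{1/m}.$$

*Then $O(s^{1/m}\log d)$ subset sums recover $S$ on $\mathcal M$ with probability at least $1-1/d$. For every fixed $\beta<\alpha/m$ and all large $d$, no pooled procedure with $d^\beta$ tests does so with probability $2/3$.*

*Proof.* The first claim is Theorem 3.1 with $(a,b)=(1,m)$. For the second we may increase $\beta$ so that $\alpha/(m+1)<\beta<\alpha/m$. Then $k=m$ and $\nu\ge\alpha+(m+1)(1-\beta)>m+1-\alpha/m$, so Theorem 4.1 applies. ∎

## 5 Conclusions

For the smooth additive models considered here, we determined the trade-off between pooled tests and samples, up to logarithmic factors and away from its jumps. Any positive power of $s$ is enough tests, at a polynomial cost in samples. Adaptivity and real weights do not improve the exponent.

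The saving is in the number of columns and not in running time. Since $\nu+\beta\ge1+\alpha$, a successful procedure in this setting receives $nT\ge sd/(\log d)^{C}$ pooled values. Our lower bound does not cover the uniform density, noise much smaller than the signal, nonlinear pools, or pools that vary from row to row.

# Appendix

## A Theoretical Analysis of Cumulant Group Testing

In both appendices, $|\cdot|$ is the Euclidean norm of a vector and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

### A.1 Proof of Theorem 3.1

Write $U_{i,q}=\sum_lg_{i,q,l}X_l$, where $g_{i,q,l}=T_0^{-1}\sum_t\sigma_{q,t,i}\sigma_{q,t,l}$. Then $g_{i,q,i}=1$. For fixed $i$, the products $\sigma_{q,t,i}\sigma_{q,t,l}$ with $l\ne i$ are independent uniform signs.

Given the signs, let $K_i$ be the joint cumulant of $a$ copies of $Y$ and of $U_{i,1},\dots,U_{i,b}$. Cumulants are multilinear and add over independent vectors, so

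$$K_i=\theta_{a,b}(f_i)+J_i,\qquad J_i=\sum_{l\in S\setminus\{i\}}\theta_{a,b}(f_l)\prod_{q\le b}g_{i,q,l}.$$

**Interference.** The variable $J_i$ is a polynomial of degree $b$ in independent signs, and $\mathbb EJ_i^2\le Cs/T_0^b$. Every such polynomial satisfies $\|J_i\|_m\le(m-1)^{b/2}\|J_i\|_2$ for $m\ge2$ (O'Donnell, 2014, Theorem 9.21). Take $m=\lceil\log(3d/\delta)\rceil$. By Markov's inequality and a union bound, with probability at least $1-\delta/3$,

$$\max_i|J_i|\le C\sqrt s\,(m/T_0)^{b/2}\le\gamma/2.$$

**Size of the reconstructions.** For fixed $i$ and $q$, the variables $T_0g_{i,q,l}^2$ with $l\ne i$ are independent and uniformly sub-exponential, with mean one. Since $\log(d/\delta)\le T\le d$, Bernstein's inequality gives $\sum_lg_{i,q,l}^2\le Cd/T$ for all $i,q$, with probability at least $1-\delta/3$. Fix signs for which both bounds hold.

**Sampling error.** A joint cumulant of $m'$ of the variables in step 4 equals $\sum_j\omega^{jm'}$ times the corresponding cumulant for one row. This factor is zero for $1\le m'<a+b$, and it is $a+b$ for $m'=a+b$. By the moment–cumulant formula, the statistic in step 4 has mean $K_i$.

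Since $\sum_j\omega^j=0$, the statistic is unchanged if we center $Y$ and the $U_{i,q}$. The centered variables are sub-Gaussian, with variance proxies $Cs$ and $Cd/T$ respectively. By Hölder's inequality, the statistic has second moment at most $Cs^a(d/T)^b$.

By Chebyshev's inequality, each group mean is within $\gamma/2$ of $K_i$ with probability at least $3/4$. By Hoeffding's inequality, the median is within $\gamma/2$ with probability at least $1-\delta/(3d)$. A union bound finishes the proof. ∎

### A.2 Proof of Proposition 3.2

The argument follows the classical method for identifying linear structures (Kagan et al., 1973). Give the features distinct nonzero codes $c_i\in\{0,1\}^T$, and let $Z=\sum_ic_iX_i$. For $\zeta\in\mathbb R^T$ and $b\ge1$, the joint cumulant of $Y$ and $b$ copies of $\zeta\cdot Z$ is

$$\sum_i\theta_{1,b}(f_i)\,(\zeta\cdot c_i)^b.$$

For $b\ge d$ the polynomials $(\zeta\cdot c_i)^b$ are linearly independent. To see this, fix $i$. No two codes are proportional, so for each $l\ne i$ some direction is orthogonal to $c_l$ but not to $c_i$. Differentiating once in each of these directions removes every polynomial except the $i$-th.

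The law of $(Y,Z)$ thus determines $\theta_{1,b}(f_i)$ for all $i$ and all $b\ge d$. By Lemma 2.1, it determines $S$.

With fewer than $\log_2d$ sums, two features belong to exactly the same sums. Give them the same distribution, and make exactly one of them relevant. Exchanging their roles changes $S$ but preserves the law of $(Y,Z)$. ∎

## B Theoretical Analysis of Adaptive Pooled Procedures

The proof borrows four standard ideas. We average a sensing budget over coordinates, as in Arias-Castro et al. (2013). We bound a leverage score by exchangeability, as in Cohen et al. (2015). We iterate the equation of Stein (1986). Finally, we integrate by parts in the prior, as in the van Trees inequality (Gill and Levit, 1995).

### B.1 Notations and Setup

Throughout, $d$ is large and $n\le d^\nu$. Constants depend only on $p,f_0,r,\alpha,\beta$. We write $A\lesssim A'$ for $A\le(\log d)^CA'$.

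Fix $c>0$ with $2c<1-\beta$ and $k\beta+4c<\alpha$. Fix an integer $M\ge(\nu+10)/c$, and put

$$\eta=d^{-c},\qquad\tau=(T/d)\log d.$$

Then $\sqrt\tau\le\eta$, $s^{-1/2}\le\eta\le1/2$ and $n\eta^M\le d^{-10}$. Let

$$I=\{(a,b):a\ge1,\ b\ge0,\ a+b\le M\},\qquad I_0=\{(a,b)\in I:b\le k\}.$$

**Lemma B.1.** *There are $\kappa>0$ and functions $f_z$, $z\in[0,1]^{I_0}$, jointly smooth in $(z,x)$, such that $\|f_z-f_0\|_{C^1}\le r$ and*

$$\theta_{a,b}(f_z)=\begin{cases}\theta_{a,b}(f_0)+\kappa z_{a,b},&(a,b)\in I_0,\\ \theta_{a,b}(f_0),&(a,b)\in I\setminus I_0.\end{cases}$$

*Proof.* Let $V$ be the span of the functions $f_0(x)^ax^b$ with $a,b\ge0$ and $a+b<M$. Since $f_0$ is non-algebraic, $\dim V=|I|$. Consider the map $h\mapsto(\theta_{a,b}(f_0+h))_{(a,b)\in I}$ on $V$. Its derivative at zero in direction $h$ lists the derivatives of order at most $M$, at the origin, of

$$\lambda\,\mathbb E[h(X)e^{\lambda f_0(X)+\zeta X}]\big/\mathbb Ee^{\lambda f_0(X)+\zeta X}.$$

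If these all vanish, then $h$ is orthogonal to $V$ in $L^2(p)$, so $h=0$. The derivative is therefore invertible. The inverse function theorem gives the family for small $\kappa$. ∎

**The random model.** Extend the feature vector by a set $B$ of $s$ *background* coordinates and by $T$ *dummy* coordinates. All coordinates are independent with density $p$, and there are $D\le3d$ of them. The original procedure can test only the first $d$.

Draw $S$ uniformly among the $s$-subsets of $\{1,\dots,d\}$, and draw $i$ uniformly from $S$. For $l\in S\cup B$, draw $z_l\in[0,1]^{I_0}$, with all entries independent and of density $p$. Put $N=(S\setminus\{i\})\cup B$. For $u\in[0,2]$, let $\mathbb P_u$ be the resulting law when the rows satisfy

$$Y=F(X)+\sqrt s\,\xi,\qquad F(x)=uf_{z_i}(x_i)+\sum_{l\in N}f_{z_l}(x_l),$$

where $\xi\sim p$ is independent of everything else.

We count the background terms and $\sqrt s\,\xi$ as noise, and absorb their mean into $\mu$. By Hoeffding's lemma this noise satisfies the condition of Section 2. Hence $\mathbb P_1$ is a mixture over $\mathcal M$, and $\mathbb P_2$ is a mixture over $\mathcal M'$.

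One row has the smooth, compactly supported density

$$\rho(y,x)=s^{-1/2}\,p\Big(\frac{y-F(x)}{\sqrt s}\Big)\prod_{l\le D}p(x_l).$$

All derivatives of $\rho$ vanish wherever $\rho$ does.

**Transcripts.** We bound average success probabilities, so we may fix the seed of the procedure. By Gram–Schmidt, we may also assume that it makes exactly $T$ orthonormal tests.

Let $\mathcal H_t$ consist of the labels and the first $t$ answers. The vector $w_t$ is determined by $\mathcal H_{t-1}$. Put

$$v_l^t=(w_{1,l},\dots,w_{t,l}),\qquad\text{so that}\qquad\sum_l|v_l^t|^2=t.$$

Call $l$ *heavy at time $t$* if $|v_l^t|>\eta$, and *light* otherwise.

The first $t$ answers confine row $j$ to an affine subspace $A_j^t\subset\mathbb R^D$, which we call its *slice*. The slice is orthogonal to $w_1,\dots,w_t$. Applying Fubini's theorem one test at a time shows that $\mathcal H_t$ has Lebesgue density

$$L_t=\prod_{j\le n}\int_{A_j^t}\rho(Y^{(j)},x)\,dx.$$

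It also shows that, given the parameters and $\mathcal H_t$, the rows are independent, with densities proportional to $\rho$ on their slices.

For a smooth function $\varphi$ that vanishes wherever $\rho$ does, write

$$[\varphi]_j^t=\frac{\int_{A_j^t}\varphi(Y^{(j)},x)\,dx}{\int_{A_j^t}\rho(Y^{(j)},x)\,dx}.$$

This is the conditional expectation of $\varphi/\rho$ at row $j$. Let $\partial_g$ denote differentiation in $x$ along $g$, with $g$ held fixed, and let $\partial_l=\partial_{e_l}$. Compact support gives

$$[\partial_g\varphi]_j^t=0\qquad\text{whenever }g\perp w_1,\dots,w_t. \tag{4}$$

### B.2 The Censored Procedure

Given $S$ and $i$, consider the following two conditions at time $t$.

**(C1)** $|v_i^t|^2\le\tau$.

**(C2)** For each $0\le b\le k$, the system

$$\sum_{l\in N}\chi_l\,(v_l^t)^{\otimes b}=(v_i^t)^{\otimes b},\qquad\chi_l=0\ \text{ for all $l$ heavy at time }t, \tag{5}$$

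has a solution $\chi\in\mathbb R^N$ with $|\chi|\le\eta$.

For $b=0$ the equation reads $\sum_l\chi_l=1$. Uniform weights on $B$ always solve it, with norm $s^{-1/2}\le\eta$. Both conditions hold at $t=0$. A solution of (5) at time $t$ is also a solution at all earlier times.

The *censored procedure* follows the original one until a proposed test would violate (C1) or (C2). It does not make that test, and spends its remaining tests on distinct dummy coordinates. These only append zeros to $v_l^t$ for $l\in N\cup\{i\}$.

The censored procedure thus makes $T$ orthonormal tests and always satisfies both conditions. Its rule depends on $S$ and $i$, but not on $u$ or on any $z_l$.

**Lemma B.2.** *Fix $S$, $i$ and $z_i$. For every event $\mathcal E$ determined by the censored transcript, and all $u\in[0,2]$,*

$$\Big|\frac d{du}\mathbb P_u(\mathcal E\mid S,i,z_i)\Big|\lesssim\sqrt{nd^{-\nu}}+\eta.$$

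Sections B.3–B.5 prove this lemma. There $S,i,z_i,u$ are fixed and the procedure is the censored one. Expectations are over the data and over $z=(z_l)_{l\in N}$, whose product density we call $\pi$.

### B.3 Derivatives Along Adaptive Directions

Fix a row $j$ and put $q=2M+2$. Let $\Lambda$ be one plus the largest value of $|\psi^{(m)}|$, over $1\le m\le q$ and over the $D+1$ variables $\xi,X_1,\dots,X_D$ of that row. Using (2) with a moment of order $\log d$ gives $\|\Lambda\|_q\lesssim1$.

Up to a constant, $\log\rho=\psi(\xi)+\sum_l\psi(x_l)$, where $\xi=(y-F(x))/\sqrt s$. The function $F$ has at most $2s$ terms, each with bounded derivatives. Hence $|\partial_g^b\xi|\le C|g|^b$ for $1\le b\le q$. The case $b=1$ uses Cauchy–Schwarz, and the others use $\sum_l|g_l|^b\le|g|^b$. Also $\partial_y\xi=s^{-1/2}$ is constant. By the chain rule,

$$|\partial_y^a\partial_g^b\log\rho|\le C\Lambda s^{-a/2}|g|^b\qquad\text{for }1\le a+b\le q,\ (a,b)\ne(0,1). \tag{6}$$

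In the excluded case we have the coordinate bound $|\partial_l\log\rho|\le C\Lambda$.

A derivative of $\rho$, divided by $\rho$, is a sum over set partitions of products of derivatives of $\log\rho$. Therefore

$$|\partial_y^a\partial_g^b\rho|/\rho\le C(\Lambda/\sqrt s)^a\big(\Lambda|g|+|\partial_g\log\rho|\big)^b. \tag{7}$$

It remains to control $\partial_g\log\rho$ when $g$ depends on the data.

**Lemma B.3.** *Let $g=\sum_{t\le T}c_tw_t$, where each $c_t$ is determined by $\mathcal H_{t-1}$. If $|g|\le\lambda$ always, then $\|\partial_g\log\rho\|_q\lesssim\lambda$ at every row.*

*Proof.* Expand $\partial_g^q\rho$ into terms $c_{t_1}\cdots c_{t_q}\partial_{w_{t_1}}\cdots\partial_{w_{t_q}}\rho$. In a given term, let $t$ be the largest index. All its coefficients and directions are determined by $\mathcal H_{t-1}$, and $w_t$ is orthogonal to the earlier tests. By (4) at time $t-1$, the term divided by $\rho$ has conditional mean zero. Thus $\mathbb E[\partial_g^q\rho/\rho]=0$. All terms are integrable by (7) and the coordinate bound.

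Put $\Gamma=\partial_g\log\rho$. In the partition expansion of $\partial_g^q\rho/\rho$, the partition into singletons contributes $\Gamma^q$. By (6), every other term is at most $C|\Gamma|^{q-m}(\Lambda\lambda)^m$ in absolute value, for some $2\le m\le q$. Since $q$ is even, Hölder's inequality gives

$$\|\Gamma\|_q^q\le C\sum_{m=2}^q\|\Gamma\|_q^{q-m}\big(\lambda\|\Lambda\|_q\big)^m.$$

It follows that $\|\Gamma\|_q\le C\lambda\|\Lambda\|_q$. ∎

Call a bounded function $R$ on $(0,1)$ *admissible* if $Rp$, extended by zero, is smooth on $\mathbb R$.

**Lemma B.4.** *Let $R$ be admissible, $a+b\le M+1$ and $0<\lambda\le1/2$. For all $l,j,t$,*

$$\Big\|\mathbb 1\{|v_l^t|\le\lambda\}\,\big[\partial_y^a\partial_l^b(R(x_l)\rho)\big]_j^t\Big\|_2\lesssim\|R\|_\infty\,s^{-a/2}\lambda^b.$$

*Proof.* Let

$$g=\sum_{t'\le t}\mathbb 1\{|v_l^{t'}|\le\lambda\}\,w_{t',l}\,w_{t'}.$$

Since $|v_l^{t'}|$ is nondecreasing in $t'$, we have $|g|\le\lambda$, and Lemma B.3 applies.

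On the event $|v_l^t|\le\lambda$, the vector $g$ is the projection of $e_l$ onto the span of the first $t$ tests. In particular $g_l=|g|^2\le1/4$. Put $g'=(g-g_le_l)/(1-g_l)$. Then $g'_l=0$ and $|g'|\le2\lambda$. Moreover, $e_l-g'=(e_l-g)/(1-g_l)$ is orthogonal to those tests.

The operator $\partial_l^b-\partial_{g'}^b$ has $\partial_{e_l-g'}$ as a factor. So (4) and $g'_l=0$ give

$$[\partial_y^a\partial_l^b(R\rho)]_j^t=[R\,\partial_y^a\partial_{g'}^b\rho]_j^t.$$

Also $|\partial_{g'}\log\rho|\le2|\partial_g\log\rho|+C\Lambda\lambda$. The claim now follows from (7), the conditional Jensen inequality, Hölder's inequality and Lemma B.3. ∎

### B.4 Cumulant Expansion of the Likelihood

Write $\mathcal D_{l,a,b}=\frac{(-1)^{a+b}}{a!\,b!}\partial_y^a\partial_l^b$.

**Lemma B.5.** *Let the component $f$ of coordinate $l$ move along a smooth curve with velocity $h\in C^\infty[0,1]$. Denote derivatives along the curve by dots. Then*

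$$\dot\rho=\sum_{(a,b)\in I}\dot\theta_{a,b}\,\mathcal D_{l,a,b}\rho+\sum_{a\ge1,\ a+b=M+1}\partial_y^a\partial_l^b\big(R_{a,b}(x_l)\rho\big),$$

*where the $R_{a,b}$ are admissible and bounded in terms of $M$, $\|h\|_\infty$ and $\|f'\|_\infty$.*

*Proof.* For admissible $R$, with $\bar R=\mathbb ER(X)$, define

$$R^\sharp(x)=\frac1{p(x)}\int_0^x(R-\bar R)p=-\frac1{p(x)}\int_x^1(R-\bar R)p.$$

Use the first expression to the left of the mode of $p$, and the second to its right. This shows that $\|R^\sharp\|_\infty\le2\|R\|_\infty$. Both $R^\sharp$ and $f'R^\sharp$ are admissible, and direct differentiation gives

$$R\rho=\bar R\rho+\partial_l(R^\sharp\rho)+\partial_y(f'R^\sharp\rho).$$

Start from $\dot\rho=-\partial_y(h\rho)$ and apply this identity $M$ times. We obtain the stated remainder, together with a main part $\sum_{(a,b)\in I}c_{a,b}\partial_y^a\partial_l^b\rho$ with constant coefficients.

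To identify the coefficients, multiply by $e^{\lambda y+\zeta x_l}$, integrate, and divide by $\int\rho\,e^{\lambda y+\zeta x_l}$. With $\Phi=\mathbb Ee^{\lambda f(X)+\zeta X}$, this gives

$$\dot\Phi/\Phi=\sum_{(a,b)\in I}c_{a,b}(-\lambda)^a(-\zeta)^b+O\big((|\lambda|+|\zeta|)^{M+1}\big).$$

The Taylor coefficients of the left side are $\dot\theta_{a,b}/(a!\,b!)$. ∎

Define

$$G_{l,a,b}^t=\sum_{j\le n}[\mathcal D_{l,a,b}\rho]_j^t.$$

By (4), inside the bracket we may replace $\partial_l$ with $\sum_{t'\le t}w_{t',l}\partial_{w_{t'}}$. Hence there is a tensor $W_{a,b}^t$, the same for every $l$, such that

$$G_{l,a,b}^t=\big\langle W_{a,b}^t,(v_l^t)^{\otimes b}\big\rangle. \tag{8}$$

The derivative of $\log L_t$ in any parameter is $\sum_j[\dot\rho]_j^t$. For a light coordinate, Lemma B.4 bounds the total contribution of the remainder in Lemma B.5 by $(\log d)^Cn\eta^{M+1}\le d^{-10}$ in $L^2$. So for $l\in N$ and $(a,b)\in I_0$, Lemma B.1 gives

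$$\frac{\partial\log L_t}{\partial z_{l,(a,b)}}=\kappa G_{l,a,b}^t+E_{l,a,b}^t,\qquad\big\|\mathbb 1\{l\text{ light at time }t\}\,E_{l,a,b}^t\big\|_2\le d^{-10}. \tag{9}$$

Coordinate $i$ is always light by (C1). In the same way,

$$\partial_u\log L_T=\sum_{(a,b)\in I}au^{a-1}\theta_{a,b}(f_{z_i})\,G_{i,a,b}^T+E,\qquad\|E\|_2\le d^{-10}. \tag{10}$$

### B.5 Proof of Lemma B.2

The density of the data is smooth in $u$ and has compact support. The derivative that we must bound is therefore $\mathbb E[\mathbb 1_{\mathcal E}\,\partial_u\log L_T]$. The coefficients in (10) are bounded, so we can treat its terms one at a time.

**Terms with $b>k$.** By Lemma B.1, such a term is present only if $\theta_{a,b}(f_0)\ne0$.

Given $z$, the values of $\mathcal D_{i,a,b}\rho/\rho$ at different rows are independent and centered. They are also independent given $(z,\mathcal H_T)$. For two different rows, the product of the brackets is thus the conditional expectation of the product of these values, and has mean zero. The summands of $G_{i,a,b}^T$ are therefore orthogonal. By (C1), Lemma B.4 and (3),

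$$\|G_{i,a,b}^T\|_2^2\lesssim ns^{-a}\tau^b\lesssim nd^{-\nu}.$$

**Terms with $b\le k$.** Fix $(a,b)\in I_0$, and let $\chi^t$ be the solution of (5) of least norm. Then $|\chi^t|\le\eta$, the vector $\chi^0$ is deterministic, and $\chi^t$ is determined by $\mathcal H_{t-1}$ for $t\ge1$. For $\chi\in\mathbb R^N$, write

$$\nabla_\chi=\sum_{l\in N}\chi_l\,\frac\partial{\partial z_{l,(a,b)}}.$$

By (5) and (8), $G_{i,a,b}^T=\sum_l\chi_l^TG_{l,a,b}^T$. The vector $\chi^T$ is supported on light coordinates, and $|N|\le2d$. Hence (9) gives

$$\big\|\kappa G_{i,a,b}^T-\nabla_{\chi^T}\log L_T\big\|_2\le2d^{-9}.$$

The pair $(z,\mathcal H_T)$ has density $\pi L_T$. For a fixed transcript, neither $\mathcal E$ nor $\chi^T$ depends on $z$. Also $\pi$ and its derivatives vanish on the boundary of the cube. Integration by parts in $z$ gives

$$\mathbb E[\mathbb 1_{\mathcal E}\nabla_{\chi^T}\log L_T]=-\mathbb E[\mathbb 1_{\mathcal E}\nabla_{\chi^T}\log\pi].$$

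It now suffices to prove that $\|\nabla_{\chi^T}\log\pi\|_2\lesssim\eta$. We start from

$$(\nabla_{\chi^T}\log\pi)^2=\frac{\nabla_{\chi^T}^2\pi}\pi-\sum_l(\chi_l^T)^2\,\psi''(z_{l,(a,b)}). \tag{11}$$

By (2), the expected absolute value of the last sum is at most $\eta^2\,\mathbb E\max_l|\psi''(z_{l,(a,b)})|\lesssim\eta^2$.

For the other term, put $\Delta^t=\chi^t-\chi^{t-1}$ and $\Sigma^t=\chi^t+\chi^{t-1}$. Then

$$\nabla_{\chi^T}^2=\nabla_{\chi^0}^2+\sum_{t=1}^T\nabla_{\Delta^t}\nabla_{\Sigma^t}.$$

Since $\chi^0$ is deterministic, $\mathbb E[\nabla_{\chi^0}^2\pi/\pi]=0$. Both $\Delta^t$ and $\Sigma^t$ are determined by $\mathcal H_{t-1}$. Integrating by parts against the density $\pi L_{t-1}$ gives

$$\mathbb E\Big[\frac{\nabla_{\Delta^t}\nabla_{\Sigma^t}\pi}\pi\Big]=-\mathbb E\big[\nabla_{\Sigma^t}\log\pi\cdot\nabla_{\Delta^t}\log L_{t-1}\big]. \tag{12}$$

Both $\chi^t$ and $\chi^{t-1}$ solve (5) at time $t-1$. Hence $\sum_l\Delta_l^t(v_l^{t-1})^{\otimes b}=0$, and $\Delta^t$ is supported on coordinates that are light at time $t-1$. By (8), the main terms in (9) cancel, which leaves

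$$\|\nabla_{\Delta^t}\log L_{t-1}\|_2\le2d^{-9}.$$

Cauchy–Schwarz gives $\|\nabla_{\Sigma^t}\log\pi\|_2\le C\sqrt d$. Summing (12) over $t\le T\le d$, we obtain $|\mathbb E[\nabla_{\chi^T}^2\pi/\pi]|\le Cd^{-7}$.

By (11), $\|\nabla_{\chi^T}\log\pi\|_2\lesssim\eta$. Each term with $b\le k$ thus contributes $\lesssim\eta$, and the lemma follows. ∎

### B.6 Proof of Theorem 4.1

Take the constant $C$ in the theorem large enough that the bound in Lemma B.2 is $o(1)$. Integrate over $u$ and average over $(S,i,z_i)$. For every event determined by $S$, $i$ and the censored transcript, the probabilities under $\mathbb P_0$, $\mathbb P_1$ and $\mathbb P_2$ then differ by $o(1)$.

We use two such events:

- $\mathcal E_0$: censoring occurs at a test that violates (C1), or censoring never occurs and $i\in\hat S$.
- $\mathcal E_1$: censoring occurs at a test that violates (C2).

The original and censored runs agree until censoring. So if the original run outputs a set containing $i$, then $\mathcal E_0\cup\mathcal E_1$ occurs. Below, $v_l^T$ and $\hat S$ refer to the original run.

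**The event $\mathcal E_0$ is unlikely under $\mathbb P_0$.** Given $S\setminus\{i\}$ and the data, the index $i$ is uniform on $d-s+1$ features. At most $T/\tau=d/\log d$ features have $|v_l^T|^2>\tau$, and $|\hat S|=o(d)$. Hence

$$\mathbb P_0(\mathcal E_0)\le\frac{d/\log d+o(d)}{d-s+1}=o(1).$$

**The event $\mathcal E_1$ is unlikely under $\mathbb P_1$.** It implies that (C2) fails at time $T$ in the original run, for some $1\le b\le k$. In particular, it is impossible if $k=0$.

Fix such a $b$, and form a matrix whose columns are indexed by $l\in S$. Its first $T^b$ rows hold the entries of $(v_l^T)^{\otimes b}$. It has one further row $e_l^\top$ for each heavy $l\in S$. Let $\Pi$ be the orthogonal projection onto its row space. There are at most $T/\eta^2$ heavy coordinates, so

$$\operatorname{tr}\Pi\le T^b+T/\eta^2\le2T^k/\eta^2.$$

Under $\mathbb P_1$, given $S$ and the data, the index $i$ is uniform on $S$. By Markov's inequality and $k\beta+4c<\alpha$,

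$$\mathbb P_1(\Pi_{ii}>\eta^2/2)\le\frac{4T^k}{\eta^4s}=o(1).$$

Suppose that $\Pi_{ii}\le\eta^2/2$. The vector $(e_i-\Pi e_i)/(1-\Pi_{ii})$ lies in the kernel of the matrix, and its $i$-th entry is one. Its remaining entries have squared norm $\Pi_{ii}/(1-\Pi_{ii})\le\eta^2$. Their negatives, extended by zero on $B$, solve (5). A union bound over $b$ gives $\mathbb P_1(\mathcal E_1)=o(1)$.

**Conclusion.** Both events have probability $o(1)$ under all three laws. Hence $\mathbb P_1(i\in\hat S)=o(1)$ and $\mathbb P_2(i\in\hat S)=o(1)$.

The first probability is an average of $\mathbb E|\hat S\cap S|/s$ over models in $\mathcal M$. The second is an average, over models in $\mathcal M'$, of the probability that $\hat S$ contains the doubled feature. In each class some model is at or below the average, which proves both claims. ∎
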